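\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}

\title{Optimal Second Order Regret Against Every Competition Class in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how far the regret bound $WD_T+2.4\sqrt{WV_T}$ of Gokcesu and Gokcesu can be improved, for every class of expert selection strategies. Here, $D_T$ is the largest loss range and $V_T$ is the sum of the loss variances under the forecaster's own probabilities. Let $H(r)$ be the packing entropy of the class at Hamming distance $r$, and let $\omega(r)$ be the largest Rademacher average of a ball of radius $r$ in the class. We show that the best possible $W$ has the order of the fixed point $\kappa$ of $H$. More generally, the minimax regret at every variance level $v\geq\kappa$ is $\sqrt{vH(v)}+\omega(v)$ up to universal constants, and a single translation and scale invariant algorithm attains it at all such levels. For $K$ switches among $M$ experts, this gives $\sqrt{Kv\log(MT/v)}$. When the entropy term dominates, we prove that the leading constant lies between $1$ and $\sqrt2$, and that both ends occur. In particular, one switch from a given expert to another costs $(1+o(1))\sqrt{v\log(T/v)}$.
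\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction with expert advice is a basic model of sequential decision making without statistical assumptions \cite{book}. In each round, a forecaster distributes its probability over $M$ experts and then observes their losses. It is judged by its regret, which is its expected cumulative loss minus that of the best member of a competition class. A member of this class, called a strategy, may follow different experts in different rounds.

For fixed experts, the early bounds depend on the number of rounds or on the loss of the best expert \cite{lw,fs}. Cesa-Bianchi, Mansour and Stoltz \cite{cms} replaced these quantities by the sum $V_T$ of the loss variances under the forecaster's probabilities, and AdaHedge \cite{ada} improved their constants. Changing experts can be handled with Markov priors on strategies \cite{hw,kdr}. Gokcesu and Gokcesu \cite{gg} joined the two lines of work. For a generic class, their translation and scale invariant algorithm has regret
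\begin{align}
R_T\leq WD_T+2.4\sqrt{WV_T},\label{eq:gg}
\end{align}
where $D_T$ is the largest loss range \cite[Corollary 2]{gg}. The parameter $W$ is one plus the logarithm of the number of Markov states plus the largest negative log prior of a strategy. Thus, $W$ measures a representation of the class, and it is not clear what the class itself forces.

Sharp answers for arbitrary classes are known in neighboring problems. When the variance is ignored, the minimax regret of binary prediction is a Rademacher average \cite{cover,cl99}. For Gaussian models under logarithmic loss, Mourtada \cite{mourtada} characterized the minimax regret by global covering numbers and local Gaussian widths. This is the closest precedent for the form of our answer. Foster, Rakhlin and Sridharan \cite{frs} studied which bounds depending on the data and the comparator are achievable. However, $V_T$ also depends on the forecaster, which can enlarge its own allowance by spreading its probabilities. For this variance, Marinov and Zimmert \cite{mz} ruled out the simultaneous quantile bounds asked for by Freund \cite{freund}; see \cite{nh} for further discussion. These results do not give the cost of a given class. Neither does the usual lower bound with fair coins on $4v$ rounds, which keeps $V_T\leq v$ but yields only $O(\sqrt v)$ for a single switch.

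We find this cost, with no logarithmic gap and with constants that do not depend on $M$, $T$ or the class. Our results are of three kinds. First, we identify the smallest $W$ for which any algorithm can satisfy \eqref{eq:gg}, and the algorithm of \cite{gg} attains its order once the class is thinned. Second, we identify the best guarantee of any shape in $(V_T,D_T)$, from the variance level at which the two terms of the optimized bound \eqref{eq:gg} meet. Third, we find the exact range of the leading constant for classes dominated by their entropy. The lower end of this range is attained by a forecaster whose learning rate increases over time.

Section \ref{sec:problem} states the problem, and Section \ref{sec:method} constructs the algorithm and the hard environments. Section \ref{sec:regret} contains the general results, Section \ref{sec:example} applies them to switching strategies, and Section \ref{sec:conc} concludes. The longer proofs are collected in the appendices.

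\section{Problem Description}\label{sec:problem}
A strategy is a sequence $s=(s_1,\ldots,s_T)\in\{1,\ldots,M\}^T$. The competition class $\cS$ is a set of at least two strategies, known to the forecaster. An algorithm maps the past loss vectors $l_1,\ldots,l_{t-1}\in\mathbb R^M$ to a probability vector $p_t$, from which the expert of round $t$ is drawn. Its expected regret is
\begin{align}
R_t(s)\triangleq\sum_{u=1}^t\big(\ip{p_u}{l_u}-l_{u,s_u}\big),\qquad R_t\triangleq\max_{s\in\cS}R_t(s).
\end{align}
The range and the variance of round $t$ are
\begin{align}
d_t\triangleq\max_m l_{t,m}-\min_m l_{t,m},\qquad v_t\triangleq\sum_m p_{t,m}\big(l_{t,m}-\ip{p_t}{l_t}\big)^2.
\end{align}
We put $D_t\triangleq\max_{u\leq t}d_u$ and $V_t\triangleq\sum_{u\leq t}v_u$, with $D_0=V_0=0$.

We call a function $F$, nondecreasing in both arguments, an \emph{attainable guarantee} if some algorithm has $R_T\leq F(V_T,D_T)$ on every loss sequence. To treat all guarantees together, we define the minimax regret at variance level $v$ as
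\begin{align}
\cR(v)\triangleq\inf_{\text{algorithms}}\ \sup\big\{R_T:\ l_1,\ldots,l_T\in[0,1]^M,\ V_T\leq v\big\}.\label{eq:minimax}
\end{align}
This function is nonnegative and nondecreasing. The algorithm in \eqref{eq:minimax} may know $v$ and the loss range, and it is not charged on sequences where its variance exceeds $v$. Multiplying the losses by $D>0$ shows that every attainable guarantee satisfies
\begin{align}
F(vD^2,D)\geq D\,\cR(v).\label{eq:F}
\end{align}
Our aim is to compute $\cR(v)$ and to attain it without knowing $v$ or $D$.

\section{Methodology}\label{sec:method}
We measure the class in two ways. Let $\rho(s,s')$ be the number of rounds in which $s$ and $s'$ differ. For real $r\geq0$, an $r$-packing is a subset of $\cS$ whose pairwise distances exceed $r$, and $H(r)$ is the logarithm of the largest size of an $r$-packing. With independent uniform signs $\epsilon_{t,m}$, we define the width of a nonempty set $A\subseteq\cS$ and the local width of $\cS$ as
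\begin{align}
\omega(A)\triangleq\E\max_{s\in A}\sum_{t=1}^T\epsilon_{t,s_t},\qquad \omega(r)\triangleq\max_{s\in\cS}\omega(B(s,r)),\label{eq:width}
\end{align}
where $B(s,r)\triangleq\{s'\in\cS:\rho(s,s')\leq r\}$.

Our algorithm has three layers. The first competes with a set $A$ by a random playout of the remaining rounds, a technique from \cite{cs,rss}. With $L_t(s)\triangleq\sum_{u\leq t}l_{u,s_u}$, it forms
\begin{align}
\psi_{t,m}\triangleq\max_{s\in A:\,s_t=m}\Big(-L_{t-1}(s)+2D_{t-1}\sum_{u>t}\epsilon_{u,s_u}\Big),\label{eq:playout}
\end{align}
where an empty maximum is $-\infty$. Its output $p_t^A$ is the distribution, over the signs, of the smallest index $m$ that maximizes $\psi_{t,m}$.

The second layer mixes over a cover, as in the two-stage methods for logarithmic and square loss \cite{cl01,rst}. Given $r$, let $A_1,\ldots,A_N$ be the balls of radius $r$ around a largest $r$-packing. They cover $\cS$, and $\log N=H(r)$. We run AdaHedge on the $N$ losses $\ip{p_t^{A_j}}{l_t}$ to obtain weights $q_{t,j}$, and play $p_t=\sum_jq_{t,j}p_t^{A_j}$. We call this algorithm $\cA_r$. Its regret will be at most $a_r\sqrt{V_t}+b_rD_t$, where
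\begin{align}
a_r\triangleq2\sqrt{H(r)},\qquad b_r\triangleq5H(r)+4\omega(r).\label{eq:ab}
\end{align}

The third layer selects $r$. A growing variance calls for a larger radius, while a growing range calls for a smaller one. We resolve this conflict by monitoring
\begin{align}
G_t\triangleq\min_{r\in\{0,\ldots,T\}}\max\big\{a_r\sqrt{V_t},\,b_rD_t\big\}.
\end{align}
It turns out that two radii suffice between consecutive doublings of $G_t$, as in Algorithm \ref{alg}. There, a fresh copy started after round $t$ treats the losses of rounds $1,\ldots,t$ as zero, and ties go to the smallest radius.

\begin{algorithm}[!t]
\caption{Expert Selection at All Variance Levels}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=0$ \TO $T-1$}
\IF{$t=0$ or $G_t>2g$}
\STATE Open an epoch: $t_0=t$, $g=G_t$, $\mathcal F=\{r:\max\{a_r\sqrt{V_t},b_rD_t\}\leq2g\}$
\STATE Start a fresh copy of $\cA_{r'}$, where $r'$ minimizes $a_r$ over $\mathcal F$
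\ELSIF{$D_t>2D_{t_0}$ for the first time in this epoch}
\STATE Start a fresh copy of $\cA_{r''}$, where $r''$ minimizes $b_r$ over $\mathcal F$
\ENDIF
\STATE Play the vector $p_{t+1}$ of the latest copy and observe $l_{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

For the lower bounds, fix any algorithm and a level $v\geq1$. We use the losses $l_{t,m}=(1-y_{t,m})/2$ with random $y_t\in\{-1,1\}^M$. Let $\tau$ be the first round with $V_\tau>v-1/4$, or $T$ if there is none. All losses after round $\tau$ are set to zero. Since $v_t\leq1/4$, every resulting sequence has $V_T\leq v$.

Let $\theta_t\in[\underline\theta,\overline\theta]\subset(0,1/2]$ be a function of $V_{t-1}$. For $t\leq\tau$, we define two kinds of conditional laws,
\begin{align}
P_s(y_t\mid\text{past})=2^{-M}(1+\theta_ty_{t,s_t}),\qquad Q(y_t\mid\text{past})=2^{-M}\big(1+\theta_t\ip{p_t}{y_t}\big).\label{eq:env}
\end{align}
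Under $P_s$, the expert $s_t$ is slightly better than the others. The law $Q$ reads the probabilities of the algorithm as a forecast of which expert that is. We measure the error of this forecast by
\begin{align}
j_t(s)\triangleq\tfrac12\theta_t^2\|\mathbf e_{s_t}-p_t\|^2,\qquad J(s)\triangleq\sum_{t\leq\tau}j_t(s),\label{eq:J}
\end{align}
where $\mathbf e_m$ is the $m$th unit vector. The regret will pay for both $J(s)$ and $V_\tau$. Hence, an algorithm cannot escape the lower bound by using up its variance early.

\section{Regret Analysis}\label{sec:regret}
We begin with the remaining notation, continue with six lemmas, and then combine them.

\subsection{Notation and Definitions}
\begin{enumerate}
\item Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $x_+\triangleq\max\{x,0\}$.
\item $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.
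\item $\E_s$ and $\E_Q$ are the expectations under the laws in \eqref{eq:env}.
\item $\kappa\triangleq\min\{k\geq1:H(k)\leq k\}$. The minimum exists because $H$ is nonincreasing and right-continuous.
\item $\Gamma(v)\triangleq\sqrt{vH(v)}+\omega(v)$.
\end{enumerate}
We also record three elementary facts. Subtracting the signs of the center in \eqref{eq:width} gives $\omega(r)\leq2r$. If $|A|\geq2$, averaging out all rounds but one in which two members differ gives $\omega(A)\geq1/2$. Finally, $b_r\geq2$ for all $r$, because either $H(r)\geq\log2$ or $\cS$ is a single ball of radius $r$.

\subsection{Useful Lemmas}
The first two lemmas analyze the first two layers of the algorithm.
\begin{lemma}\label{lem:playout}
The playout \eqref{eq:playout} satisfies $R_t(s)\leq4\omega(A)D_t$ for all $s\in A$ and $t\leq T$.
\end{lemma}
\begin{proof}See Appendix \ref{app:playout}.\end{proof}

\begin{lemma}\label{lem:cover}
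For all $r\geq0$ and $t\leq T$, the algorithm $\cA_r$ satisfies $R_t\leq a_r\sqrt{V_t}+b_rD_t$. Moreover, for $v>0$,
\begin{align}
\cR(v)\leq\sqrt{2vH(r)}+H(r)/3+4\omega(r).\label{eq:known}
\end{align}
\end{lemma}
\begin{proof}See Appendix \ref{app:cover}.\end{proof}

All of our lower bounds start from the following identity.
\begin{lemma}\label{lem:identity}
For every algorithm and every $s\in\cS$,
\begin{align}
\E_sR_T(s)=\E_s\sum_{t\leq\tau}\Big(\frac{j_t(s)}{2\theta_t}+\theta_tv_t\Big).\label{eq:identity}
\end{align}
\end{lemma}
\begin{proof}
Condition on the past of a round $t\leq\tau$. The coordinates of $y_t$ are independent, and only $y_{t,s_t}$ has a nonzero mean, namely $\theta_t$. Hence, $v_t=(1-\ip{p_t}{y_t}^2)/4$ has conditional mean $(1-\|p_t\|^2)/4$. The regret of the round has conditional mean
\[
\frac{\theta_t}2(1-p_{t,s_t})=\frac{\theta_t}4\|\mathbf e_{s_t}-p_t\|^2+\frac{\theta_t}4(1-\|p_t\|^2).
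\]
We sum over $t$, using that the event $\{t\leq\tau\}$ is determined by the past.
\end{proof}

If the game stops early, the second term of \eqref{eq:identity} is large. The next lemma shows that otherwise the first term is large. The use of global packings follows the information-theoretic method in estimation \cite{yb}, and the change of measure is a stopped version of the argument for strong converses in channel coding \cite{arimoto}.
\begin{lemma}\label{lem:converse}
Let $0<\lambda\leq1$, $0\leq x\leq\underline\theta^2r/4$ and $\chi\triangleq(1+\overline\theta)/(1-\overline\theta)^2$. For every algorithm, some $s\in\cS$ satisfies
\[
P_s\big(\tau=T,\ J(s)\leq x\big)\leq\exp\Big(\lambda\chi x-\frac{\lambda}{1+\lambda}H(r)\Big).
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:converse}.\end{proof}

We can now show that each term of $\Gamma$ is necessary.
\begin{lemma}\label{lem:entropy}
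For $v\geq1$, we have $\cR(v)\geq\frac1{96}\sqrt{v\min\{v,H(v)\}}$.
\end{lemma}
\begin{proof}
We may assume $H(v)>0$, so that $h\triangleq\min\{v,H(v)\}\geq\log2$. Use the constant bias $\theta=\frac13\sqrt{h/v}$, for which $\chi\leq3$. Apply Lemma \ref{lem:converse} with $r=v$, $x=h/36$ and $\lambda=1$. For some $s$, the event in that lemma has probability at most $e^{-5h/12}\leq2^{-5/12}<3/4$. Outside this event, either $J(s)/(2\theta)\geq\sqrt{vh}/24$ or $\theta V_\tau\geq3\theta v/4=\sqrt{vh}/4$. All terms of \eqref{eq:identity} are nonnegative, so $\E_sR_T(s)\geq\sqrt{vh}/96$.
\end{proof}

\begin{lemma}\label{lem:width}
For $v\geq1$, we have $\cR(v)\geq\omega(v)/18$.
\end{lemma}
\begin{proof}See Appendix \ref{app:width}.\end{proof}

\subsection{Performance Results}
The upper and lower bounds meet when the radius equals the variance level.
\begin{theorem}\label{thm:main}
For every $M$, $T$ and $\cS$, and every $v\geq\kappa$,
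\[
\frac1{114}\Big(\sqrt{vH(v)}+\omega(v)\Big)\leq\cR(v)\leq4\Big(\sqrt{vH(v)}+\omega(v)\Big).
\]
\end{theorem}
\begin{proof}
We have $H(v)\leq v$. Lemmas \ref{lem:entropy} and \ref{lem:width} give $\Gamma(v)\leq(96+18)\cR(v)$. The upper bound follows from \eqref{eq:known} with $r=v$.
\end{proof}

\begin{remark}
For $v\geq T$, the entropy vanishes, and we recover the classical Rademacher average $\omega(\cS)$ up to constants. Since $\Gamma$ and $\kappa$ do not depend on the order of the rounds, permuting the rounds of a class changes $\cR(v)$ by at most a constant factor for all $v\geq\kappa$.
\end{remark}
\begin{remark}\label{rem:small}
For $1\leq v<\kappa$, our lemmas give $v/96\leq\cR(v)\leq\cR(\kappa)\leq12\kappa$. In this range, every algorithm has regret of at least the order of the variance level itself. We do not determine the exact order there.
\end{remark}

The next result removes all prior knowledge of the losses.
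\begin{theorem}\label{thm:free}
The probabilities of Algorithm \ref{alg} are unchanged when $l_{t,m}$ is replaced by $\alpha l_{t,m}+\mu_t$, for any $\alpha>0$ and real $\mu_t$. On every loss sequence with $D_T>0$, the algorithm satisfies
\[
R_T\leq27G_T\leq135\,D_T\,\Gamma\big(\max\{V_T/D_T^2,\kappa\}\big).
\]
Consequently, it satisfies $R_T\leq C\,F(\max\{V_T,\kappa D_T^2\},D_T)$ simultaneously for all attainable guarantees $F$.
\end{theorem}
\begin{proof}See Appendix \ref{app:free}.\end{proof}

Among guarantees of the particular form \eqref{eq:gg}, the fixed point alone decides what is possible.
\begin{corollary}\label{cor:W}
If some algorithm satisfies \eqref{eq:gg} against $\cS$ with $W\geq1$, then $W\geq c\kappa$. The algorithm of \cite{gg}, run on a largest $\kappa$-packing, satisfies \eqref{eq:gg} against all of $\cS$ with $W=4\kappa$.
\end{corollary}
\begin{proof}
The first claim is trivial if $\kappa=1$. Otherwise, \eqref{eq:F} and Lemma \ref{lem:entropy} give $W+2.4\sqrt{Wv}\geq v/96$ for $1\leq v<\kappa$. Hence, $W\geq cv$, and we let $v$ increase to $\kappa$. For the second claim, give each member of the packing its own state and use the uniform prior. Then \eqref{eq:gg} holds against the packing with parameter $1+2H(\kappa)\leq3\kappa$. Passing to any other strategy costs at most $\kappa D_T$.
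\end{proof}

By increasing the bias as the variance is used up, we also obtain a sharp constant.
\begin{theorem}\label{thm:sharp}
Along any sequence of problems $(M,T,\cS,v)$ with $h\triangleq H(16v)\to\infty$ and $h/v\to0$,
\[
\cR(v)\geq(1-o(1))\sqrt{vh}.
\]
If, in addition, there are radii $r$ with $H(r)\leq(1+o(1))h$ and $\omega(r)=o(\sqrt{vh})$, then
\[
\cR(v)\leq(\sqrt2+o(1))\sqrt{vh}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

The constant $\sqrt2$ is attained by $M$ fixed experts with $T>16v$, where $h=\log M$. Indeed, fair coin losses on $\lfloor4v\rfloor$ rounds force regret $(1-o(1))\sqrt{2v\log M}$ when $M\to\infty$ and $v$ grows fast enough \cite[Section 3.7]{book}. We show in the next section that the constant $1$ is attained as well.

\section{Example Application}\label{sec:example}
We now apply the general results to the class of all strategies that change their expert at most $K$ times, where $M\geq2$ and $1\leq K\leq T$. With a fixed share prior \cite{hw}, the bound \eqref{eq:gg} holds for this class with $W\asymp K\log(MT/K)$. The optimal dependence on the variance is as follows.
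\begin{theorem}\label{thm:switch}
For this class and $512K\log(MT/K)\leq v\leq T$, we have $v\geq\kappa$ and
\[
\cR(v)\asymp\sqrt{Kv\log(MT/v)}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:switch}.\end{proof}

Thus, Algorithm \ref{alg} replaces $\log(MT/K)$ by $\log(MT/v)$, and no algorithm can do better. At the lower end of the range, we obtain the following.
\begin{corollary}\label{cor:switch}
Let $T\geq512K\log(MT/K)$. If $a\sqrt{V_T}+bD_T$ is an attainable guarantee against $K$ switches, then $a^2+b\geq cK\log(MT/K)$.
\end{corollary}
\begin{proof}
Put $y=MT/K$ and $v=512K\log y$. Then $MT/v=y/(512\log y)\geq2$, so $\log(MT/v)\geq c\log y$. Theorem \ref{thm:switch} and \eqref{eq:F} give $a\sqrt v+b\geq cv$, which implies the claim.
\end{proof}

\begin{remark}
In \cite[Corollary 3]{gg}, the variance in \eqref{eq:gg} is replaced by its upper bound $\sum_td_t^2/4$. For $M=2$, the logarithm can be removed from that version. Projected gradient descent \cite{zink} on $p_{t,2}\in[0,1]$, with steps $\eta_t=(K/\sum_{u\leq t}d_u^2)^{1/2}$, has regret at most $(K+1)/(2\eta_T)+\sum_t\eta_td_t^2/2\leq2(K\sum_td_t^2)^{1/2}$. By Corollary \ref{cor:switch}, the logarithm cannot be removed from the variance version, even for $K=1$.
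\end{remark}

For a single switch in a given direction, we can find the exact asymptotic value.
\begin{theorem}\label{thm:one}
Let $M=2$, and let $\cS$ consist of the strategies that follow expert $1$ for $n$ rounds and expert $2$ afterwards, $0\leq n\leq T$. If $T/v\to\infty$ and $\log(T/v)=o(v)$, then
\[
\cR(v)=(1+o(1))\sqrt{v\log(T/v)}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:one}.\end{proof}

For this class, $H(r)=\log\big(1+\lfloor T/(\lfloor r\rfloor+1)\rfloor\big)$, and $\omega(v)=O(\sqrt v)$ by Doob's maximal inequality. Hence, it meets all hypotheses of Theorem \ref{thm:sharp} with $r=v$, and the constant $1$ there cannot be raised. The forecaster in the proof knows $v$ and keeps only two numbers, its own variance and the CUSUM statistic of Page \cite{page}. It improves on the tuned exponential weights bound \eqref{eq:known} by the factor $\sqrt2$.

For other classes, the improvement over \eqref{eq:gg} can be polynomial. Let $M=2$, split $T=n^3+n^2$ rounds into one block of length $n^3$ and $n$ blocks of length $n$, and take all strategies that are constant on each block. A block of length $\ell$ contributes at most $\sqrt\ell$ to the width, so Lemma \ref{lem:playout} gives $\cR(v)=O(\sqrt T)$ for all $v$. On the other hand, a greedy choice among the patterns on the short blocks gives $H(n^2/4)\geq n/8$. Hence, $\kappa\geq n/8$, and by Corollary \ref{cor:W} every valid bound of the form \eqref{eq:gg} is at least $cT^{2/3}$ when $D_T=1$ and $V_T\asymp T$.

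\section{Conclusion}\label{sec:conc}
We have characterized the second order regret against an arbitrary competition class by its Hamming entropy and its local width, both taken at a radius equal to the variance. The fixed point of the entropy is the best parameter in the bound of \cite{gg}. Above this level, one translation and scale invariant algorithm matches every attainable guarantee up to a universal constant. Our general algorithm uses the whole class, including its horizon, and we make no claim about its running time. Efficient versions and the range of Remark \ref{rem:small} remain open.

\appendices

\section{Proof of Lemma \ref{lem:playout}}\label{app:playout}
If $|A|=1$, the playout follows the only strategy and has zero regret. Let $|A|\geq2$. For $x\geq0$, define
\[
\Phi_t(x)\triangleq\E\max_{s\in A}\Big(-L_t(s)+2x\sum_{u>t}\epsilon_{u,s_u}\Big).
\]
The maximum is subadditive, and $\E\max_{s\in A}\sum_{u>t}\epsilon_{u,s_u}\leq\omega(A)$ by Jensen's inequality. Hence,
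\begin{align}
\Phi_t(D_t)\leq\Phi_t(D_{t-1})+2\omega(A)(D_t-D_{t-1}).\label{eq:p1}
\end{align}
Fix the signs after round $t$. Let $m^*$ be the selected index, let $\psi^*=\psi_{t,m^*}$, and let $\nu\in[0,\infty]$ be the gap to the largest other entry $\psi_{t,m'}$. Then
\begin{align}
l_{t,m^*}+\max_m(\psi_{t,m}-l_{t,m})\leq\psi^*+(d_t-\nu)_+\leq\psi^*+(D_{t-1}-\nu)_++D_t-D_{t-1}.\label{eq:p2}
\end{align}
Keeping only $m^*$ and $m'$, and averaging over the signs of round $t$, we also have
\begin{align}
\E_{\epsilon_t}\max_m(\psi_{t,m}+2D_{t-1}\epsilon_{t,m})
&\geq\psi^*+\E_{\epsilon_t}\big(2D_{t-1}(\epsilon_{t,m'}-\epsilon_{t,m^*})-\nu\big)_+\nonumber\\
&=\psi^*+\tfrac14(4D_{t-1}-\nu)_+\geq\psi^*+(D_{t-1}-\nu)_+.\label{eq:p3}
\end{align}
Over the later signs, the left side of \eqref{eq:p2} has mean $\ip{p_t^A}{l_t}+\Phi_t(D_{t-1})$, and the left side of \eqref{eq:p3} has mean $\Phi_{t-1}(D_{t-1})$. Together with \eqref{eq:p1}, this gives
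\[
\ip{p_t^A}{l_t}+\Phi_t(D_t)\leq\Phi_{t-1}(D_{t-1})+(1+2\omega(A))(D_t-D_{t-1}).
\]
The range increments telescope, as in \cite{cutkosky}. Since $\Phi_0(0)=0$ and $\Phi_t(D_t)\geq-L_t(s)$ for $s\in A$, we get $R_t(s)\leq(1+2\omega(A))D_t\leq4\omega(A)D_t$.

\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}
If $N=1$, both claims follow from Lemma \ref{lem:playout}. For $N\geq2$, we use the following facts from \cite[Lemmas 1 and 4, Theorem 6, Section 4]{ada}. Consider $N$ experts with losses in $[0,1]$, and let $V'$ be the cumulative variance under the weights played.
\begin{itemize}
\item AdaHedge has regret at most $2\sqrt{V'\log N}+\frac43\log N+2$. Its weights are invariant under translations in each round and a common positive scaling.
\item Exponential weights with a fixed rate $\eta$ has regret at most $(\log N)/\eta+V'(e^\eta-1-\eta)/\eta$.
\end{itemize}
The losses $\ip{p_t^{A_j}}{l_t}$ have range at most $d_t$. Their variance under $q_t$ is at most $v_t$, by the law of total variance. Hence, by round $t$, the regret of $\cA_r$ to each playout is at most
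\[
2\sqrt{H(r)V_t}+\big(\tfrac43H(r)+2\big)D_t\leq a_r\sqrt{V_t}+5H(r)D_t,
\]
where we used $H(r)\geq\log2$. Every strategy lies in some $A_j$, so adding Lemma \ref{lem:playout} proves the first claim.

For \eqref{eq:known}, replace AdaHedge by the fixed rate given by $1/\eta=\sqrt{v/(2H(r))}+1/3$. For $0<\eta<3$, we have $(e^\eta-1-\eta)/\eta\leq\eta/(2-2\eta/3)$. Thus, if $V_T\leq v$, the regret to each playout is at most $\sqrt{2vH(r)}+H(r)/3$. We again add Lemma \ref{lem:playout}.

\section{Proof of Lemma \ref{lem:converse}}\label{app:converse}
Let $s$ range over a largest $r$-packing, and put $E_s\triangleq\{\tau=T,\ J(s)\leq x\}$. If $s_t\neq s_t'$, then
\[
\|\mathbf e_{s_t}-p_t\|^2+\|\mathbf e_{s'_t}-p_t\|^2\geq\tfrac12\|\mathbf e_{s_t}-\mathbf e_{s'_t}\|^2=1.
\]
On $\{\tau=T\}$, two distinct members of the packing therefore satisfy $J(s)+J(s')>\underline\theta^2r/2\geq2x$. Hence, the events $E_s$ are disjoint, and we can fix $s$ with $Q(E_s)\leq e^{-H(r)}$.

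The likelihood ratio of $P_s$ to $Q$ on $(y_1,\ldots,y_\tau)$ is
\[
\Lambda=\prod_{t\leq\tau}(1+Z_t),\qquad Z_t\triangleq\frac{\theta_t\ip{\mathbf e_{s_t}-p_t}{y_t}}{1+\theta_t\ip{p_t}{y_t}}.
\]
From \eqref{eq:env} and the orthogonality of uniform signs,
\[
\E_Q[Z_t\mid\text{past}]=0,\qquad\E_Q[Z_t^2\mid\text{past}]\leq\frac{2j_t(s)}{1-\overline\theta},\qquad1+Z_t\geq\frac{1-\overline\theta}{1+\overline\theta}.
\]
Since $0<\lambda\leq1$, Taylor's formula gives
\[
(1+Z_t)^{1+\lambda}\leq1+(1+\lambda)Z_t+\frac{\lambda(1+\lambda)}2\cdot\frac{1+\overline\theta}{1-\overline\theta}\,Z_t^2.
\]
Thus, $\E_Q[(1+Z_t)^{1+\lambda}\mid\text{past}]\leq\exp(\lambda(1+\lambda)\chi j_t(s))$. As $j_t(s)$ and $\{t\leq\tau\}$ are determined by the past, iteration yields
\[
\E_Q\big[\Lambda^{1+\lambda}e^{-\lambda(1+\lambda)\chi J(s)}\big]\leq1.
\]
H\"older's inequality now gives
\[
P_s(E_s)=\E_Q[\Lambda\mathbf 1_{E_s}]\leq\big(\E_Q[\Lambda^{1+\lambda}\mathbf 1_{E_s}]\big)^{\frac1{1+\lambda}}Q(E_s)^{\frac\lambda{1+\lambda}}\leq e^{\lambda\chi x}\,e^{-\frac\lambda{1+\lambda}H(r)}.
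\]

\section{Proof of Lemma \ref{lem:width}}\label{app:width}
Let $K_0>\cR(v)$, and take an algorithm whose supremum in \eqref{eq:minimax} is at most $K_0$. Fix $s\in\cS$ and $A=B(s,v)$. It suffices to show that $\omega(A)\leq18K_0$. If $K_0>v/8$, this follows from $\omega(A)\leq2v$. Otherwise, we use $P_s$ with the constant bias $\theta=4K_0/v\leq1/2$.

By Lemma \ref{lem:identity}, $\theta\,\E_sV_\tau\leq K_0$, that is, $\E_sV_\tau\leq v/4$. Since $\tau<T$ implies $V_\tau>3v/4$, Markov's inequality gives
\begin{align}
P_s(\tau<T)\leq1/3.\label{eq:w1}
\end{align}
Continue to draw the vectors $y_t$ after round $\tau$ without using them, so that all $y_{t,m}$ are independent. Put
\[
\bar y_{t,m}\triangleq y_{t,m}-\E_sy_{t,m},\qquad Y_t\triangleq\max_{s'\in A}\sum_{u\leq t}\bar y_{u,s'_u}.
\]
Each $s'\in A$ differs from $s$ in at most $v$ rounds, so
\[
R_T(s')=R_T(s)+\frac12\sum_{t\leq\tau}(y_{t,s'_t}-y_{t,s_t})\geq R_T(s)+\frac12\sum_{t\leq\tau}(\bar y_{t,s'_t}-\bar y_{t,s_t})-\frac{\theta v}2.
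\]
We maximize over $s'$ and take expectations. Here, $\E_sR_T(s)\geq0$ by Lemma \ref{lem:identity}, and $\E_s\sum_{t\leq\tau}\bar y_{t,s_t}=0$ by optional stopping. Therefore,
\begin{align}
\E_sY_\tau\leq2K_0+\theta v=6K_0.\label{eq:w2}
\end{align}
Next, $Y_T\leq Y_\tau+\max_{s'\in A}\sum_{t>\tau}\bar y_{t,s'_t}$. The last term vanishes if $\tau=T$. Given the first $\tau$ rounds, its mean is at most $\E_sY_T$, by independence and Jensen's inequality. Since $\E_sY_T\geq0$, \eqref{eq:w1} and \eqref{eq:w2} give $\E_sY_T\leq6K_0+\frac13\E_sY_T$. Hence, $\E_sY_T\leq9K_0$.

Finally, we can generate $y$ from uniform signs $\epsilon$ as follows. Independently for each $(t,m)$, keep $\epsilon_{t,m}$ with probability $1-\theta$. Otherwise, replace it by $+1$ if $m=s_t$, and by a fresh uniform sign if $m\neq s_t$. Then $\E[\bar y\mid\epsilon]=(1-\theta)\epsilon$, and Jensen's inequality gives $\E_sY_T\geq(1-\theta)\omega(A)\geq\omega(A)/2$. Thus, $\omega(A)\leq18K_0$.

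\section{Proof of Theorem \ref{thm:free}}\label{app:free}
Under the stated change of the losses, all entries of \eqref{eq:playout} undergo the same increasing affine map, and the weights of AdaHedge are unchanged. By induction on $t$, the quantities $\sqrt{V_t}$, $D_t$ and $G_t$ are all multiplied by $\alpha$, so the restarts are unchanged too. This proves the invariance.

The sequence $G_t$ is nondecreasing. Since $b_r\geq2$, the regret of round $t$ is at most $D_t\leq G_t/2$. Consider an epoch with parameters $t_0$, $g$ and $\mathcal F$, and first the rounds $t$ of this epoch with $G_t\leq2g$. If $g=0$, they cause no regret. Let $g>0$, and let $r$ attain the minimum defining $G_t$. Then $r\in\mathcal F$, so
\[
a_{r'}\sqrt{V_t}\leq a_r\sqrt{V_t}\leq2g,\qquad b_{r''}D_t\leq b_rD_t\leq2g.
\]
There are two cases.
\begin{itemize}
\item If $D_t\leq2D_{t_0}$, then $b_{r'}D_t\leq4g$, because $r'\in\mathcal F$.
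\item If $D_t>2D_{t_0}$, then $b_rD_{t_0}<g$. Since $g=G_{t_0}$, this forces $a_r\sqrt{V_{t_0}}\geq g$. Hence, $\sqrt{V_t}\leq2\sqrt{V_{t_0}}$, and $a_{r''}\sqrt{V_t}\leq4g$, because $r''\in\mathcal F$.
\end{itemize}
The variance and the range seen by a copy are at most $V_t$ and $D_t$. By Lemma \ref{lem:cover}, the first copy therefore has regret at most $6g$ before the round that triggers its replacement. That round costs at most $g$, and the second copy costs at most $6g$. In total, the rounds with $G_t\leq2g$ cost at most $13g$.

The round that closes the epoch costs at most half the value of $g$ in the next epoch. If this is round $T$, we count an empty last epoch with $g=G_T$. The values of $g$ at least double from one epoch to the next and never exceed $G_T$. Hence, $R_T\leq13.5\sum g\leq27G_T$.

Now put $v=\max\{V_T/D_T^2,\kappa\}$ and $r=\min\{\lfloor v\rfloor,T\}$. Then $H(r)=H(v)\leq\sqrt{vH(v)}$ and $\omega(r)=\omega(v)$, so $G_T\leq5D_T\Gamma(v)$. The last claim follows from Theorem \ref{thm:main} and \eqref{eq:F}.

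\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
The upper bound is immediate from \eqref{eq:known}. For the lower bound, fix $\delta\in(0,1)$ and set
\[
B_t\triangleq(1+\delta)v-V_t,\qquad\theta_t\triangleq\frac12\sqrt{h/B_{t-1}}.
\]
We can take $\underline\theta^2=h/(4(1+\delta)v)$ and $\overline\theta^2=h/(4\delta v)$. Then $\overline\theta\to0$ and $\chi\to1$. Apply Lemma \ref{lem:converse} with $r=16v$, $\lambda=\delta$ and $x=(1-\delta)h\leq h/(1+\delta)=\underline\theta^2r/4$. For every algorithm, some $s$ satisfies
\[
P_s\big(\tau=T,\ J(s)\leq x\big)\leq\exp\Big(\delta h\Big(\chi(1-\delta)-\frac1{1+\delta}\Big)\Big)=o(1).
\]
Let $\Sigma$ be the sum inside the expectation on the right of \eqref{eq:identity}. Since $B_t+1/4\geq B_{t-1}$,
\[
\theta_tv_t=\sqrt h\,\frac{B_{t-1}-B_t}{2\sqrt{B_{t-1}}}\geq\sqrt h\Big(\sqrt{B_{t-1}+1/4}-\sqrt{B_t+1/4}\Big).
\]
Moreover, $1/(2\theta_t)\geq\sqrt{B_\tau/h}$ for $t\leq\tau$. Summing these bounds gives
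\[
\frac\Sigma{\sqrt h}\geq\sqrt{B_0}-\sqrt{B_\tau}-\frac12+\frac{J(s)}h\sqrt{B_\tau}.
\]
If $J(s)>x$, the right side is at least $(1-\delta)\sqrt v-1/2$. If $\tau<T$, then $B_\tau<\delta v+1/4$, and the right side is at least $(1-\sqrt\delta)\sqrt v-1$. Since $\Sigma\geq0$ always and $v\to\infty$, Lemma \ref{lem:identity} gives $\cR(v)\geq(1-\sqrt\delta-o(1))\sqrt{vh}$. We finish by letting $\delta\to0$.

\section{Proof of Theorem \ref{thm:switch}}\label{app:switch}
The assumptions imply $T\geq512K\log2$, so $\log(MT/K)\geq1$ and $v\geq512K$.

\emph{Upper bound.} Let $0<r\leq T$. Cut the rounds into $n\leq TK/r+1$ blocks of length at most $\lfloor r/K\rfloor+1$. Describe each strategy by $K+1$ experts and $K$ nondecreasing switch times in $\{1,\ldots,T\}$, allowing repetitions. Two strategies with the same experts, whose corresponding switch times lie in the same blocks, differ in at most $r$ rounds. Therefore,
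\[
H(r)\leq\log\Big(M^{K+1}\binom{n+K-1}K\Big)\leq(K+1)\log M+K\log\frac{2eT}r\leq5K\log\frac{MT}r.
\]
In particular, $H(v)\leq v$, so $v\geq\kappa$.

Dudley's inequality \cite[Corollary 13.2]{blm} bounds the expected maximum of a centered process with sub-Gaussian increments by a constant times the integral of the square root of its packing entropy, up to the radius of the index set. The process in \eqref{eq:width} has such increments for the metric $\sqrt{2\rho}$. Hence,
\[
\omega(v)\leq C\int_0^{\sqrt v}\sqrt{H(x^2)}\,dx\leq C\sqrt{5Kv}\int_0^1\sqrt{\log\frac{MT}v+2\log\frac1x}\,dx.
\]
As $MT/v\geq2$, this is $O(\sqrt{Kv\log(MT/v)})$, and Theorem \ref{thm:main} gives the upper bound.

\emph{Lower bound.} Put $v'=v/512\geq K$, $n=\lceil K/2\rceil$, $\ell=\lceil2v'/n\rceil\leq3v'/n$ and $q=\lfloor T/(n\ell)\rfloor\geq T/(4v')$. Split the first $nq\ell$ rounds into $n$ equal segments. In each segment, choose a pair $(m,i)\in\{2,\ldots,M\}\times\{1,\ldots,q\}$, follow expert $m$ in the last $i\ell$ rounds, and follow expert $1$ before that. Keep the last expert until round $T$. Such a strategy has at most $2n-1\leq K$ switches.

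There are $N=(M-1)q\geq64MT/v$ pairs, and two different pairs disagree in at least $\ell$ rounds of a segment. At most $2^nN^{n/2}$ words of $n$ pairs differ from a given word in at most $n/2$ positions. A greedy choice therefore gives at least $(N/4)^{n/2}$ strategies with pairwise distances greater than $n\ell/2\geq v'$. Thus, $H(v')\geq\frac K4\log(MT/v)$. We also have $v'\geq K\log(MT/v)$. Lemma \ref{lem:entropy} now gives
\[
\cR(v)\geq\cR(v')\geq c\sqrt{Kv\log(MT/v)}.
\]

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
Put $h=\log(T/v)$. Since $H(16v)=(1+o(1))h$, Theorem \ref{thm:sharp} gives the lower bound. For the upper bound, let $\Delta_t\triangleq l_{t,1}-l_{t,2}\in[-1,1]$, $X_0\triangleq0$ and $X_t\triangleq(X_{t-1}+\Delta_t)_+$. Then $X_T=\max_{0\leq n\leq T}\sum_{t>n}\Delta_t$, so
\begin{align}
R_T=X_T-\sum_{t=1}^Tp_{t,2}\Delta_t,\qquad v_t=p_{t,2}(1-p_{t,2})\Delta_t^2.\label{eq:o1}
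\end{align}

\emph{The potential.} Set $\gamma=\sqrt{h+\log h}$ and $\xi=e^{-\gamma^2-1}$, so that $T\xi=v/(eh)$. We may assume $\gamma\geq2$. For $p\in[0,1)$, define
\[
\zeta(p)\triangleq\frac1\gamma\log\Big(1+\frac p\xi\Big)-\log(1-p),\qquad\phi(p)\triangleq1+\int_p^1\zeta(q)\,dq.
\]
The function $\zeta$ increases from $0$ to $\infty$. Let $f$ be its inverse, extended by zero to the negative axis, and put $\Psi(z)\triangleq\phi(0)+\int_0^zf$. For $z\geq0$ and $p=f(z)$, integration by parts gives
\begin{align}
\Psi(z)=pz+\phi(p)\geq z,\label{eq:o2}
\end{align}
where the inequality holds because $\phi(p)\geq(1-p)\zeta(p)$.

We have $\int_0^1\zeta\geq\gamma^{-1}\int_0^1\log(q/\xi)\,dq=\gamma$ and $\gamma^{-1}\log(1+1/\xi)\leq\gamma+1$. Since $\zeta$ is increasing, it follows that
\begin{align}
1+(1-p)\gamma\leq\phi(p)\leq\gamma+3,\qquad(1-p)\zeta(p)\leq\gamma+2.\label{eq:o3}
\end{align}
From $\zeta'(p)=\frac1{\gamma(p+\xi)}+\frac1{1-p}$, we get
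\[
\phi(p)(p+\xi)(1-p)\zeta'(p)\geq\big(1+(1-p)\gamma\big)\Big(p+\frac{1-p}\gamma\Big)\geq p+p(1-p)+(1-p)^2=1.
\]
Thus, $f'(z)\leq\phi(p)(p+\xi)(1-p)$, with the right derivative at $z=0$. Also, $|\zeta''|\leq\gamma(\zeta')^2$, so $\log f'$ is $\gamma$-Lipschitz on $[0,\infty)$. As $f$ is continuous and $f'=0$ on the negative axis, Taylor's formula gives, for all $z\geq0$ and all real $z'$,
\begin{align}
\Psi(z')\leq\phi(p)+pz'+\tfrac12e^{\gamma|z'-z|}\phi(p)(p+\xi)(1-p)(z'-z)^2.\label{eq:o4}
\end{align}

\emph{The forecaster.} Fix $\delta\in(0,1)$. As long as $V_t\leq v$, define
\[
\beta_t\triangleq\sqrt{(1+\delta)(v-V_t)+\delta v},\qquad p_{t+1,2}\triangleq f(X_t/\beta_t),\qquad U_t\triangleq\beta_t\Psi(X_t/\beta_t).
\]
Its play after $V_t$ exceeds $v$ is irrelevant to \eqref{eq:minimax}.

Consider round $t$ of a sequence with $V_T\leq v$. Write $p=p_{t,2}$, $\beta=\beta_{t-1}$, $\beta'=\beta_t$, $z=X_{t-1}/\beta$ and $z'=(X_{t-1}+\Delta_t)/\beta'$. Since $\Psi$ is constant on the negative axis, $U_t=\beta'\Psi(z')$. By \eqref{eq:o2}, $U_{t-1}=\beta\phi(p)+pX_{t-1}$.

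All $o(1)$ terms below are uniform over rounds and loss sequences. We have $\beta'\geq\sqrt{\delta v}$, so $\gamma/\beta'=o(1)$. From $\beta^2-\beta'^2=(1+\delta)v_t$, we get $\beta/\beta'=1+o(1)$ and
\[
\frac{(1+\delta)v_t}{2\beta}\leq\beta-\beta'\leq\frac{v_t}{\beta'}.
\]
Now $\beta'(z'-z)=\Delta_t+z(\beta-\beta')$. By \eqref{eq:o1} and \eqref{eq:o3}, $0\leq z(\beta-\beta')\leq(\gamma+2)|\Delta_t|/\beta'$. Hence, $|z'-z|\leq(1+o(1))|\Delta_t|/\beta'$ and $\gamma|z'-z|=o(1)$. Multiplying \eqref{eq:o4} by $\beta'$ therefore gives
\[
U_t-U_{t-1}-p\Delta_t\leq\phi(p)\Big(-\frac{(1+\delta)v_t}{2\beta}+(1+o(1))\frac{v_t+\xi}{2\beta'}\Big)\leq\frac{(\gamma+3)\xi}{\sqrt{\delta v}},
\]
where the last step holds once the $o(1)$ terms are small enough in terms of $\delta$.

We sum over $t$. Using \eqref{eq:o1}, $X_T\leq U_T$ and $U_0\leq(\gamma+3)\sqrt{(1+2\delta)v}$, we obtain
\[
R_T\leq(\gamma+3)\sqrt v\Big(\sqrt{1+2\delta}+\frac1{eh\sqrt\delta}\Big)=\big(\sqrt{1+2\delta}+o(1)\big)\sqrt{vh}.
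\]
Letting $\delta\to0$ proves the upper bound.

\end{document}
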